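# BACKWARD ERRORS FOR CONSTRAINED LEAST SQUARES PROBLEMS WITH NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We ask how large the backward error of the true solution of a least squares problem is when the data carry independent Gaussian noise of variance $\sigma^2$. Perturbations are measured in the Frobenius norm that matches the noise. For $m$ equations and exact linear constraints leaving $k<m$ free variables, we show that the squared backward error is stochastically at most $\sigma^2\chi^2_\nu$, where $\nu=k+(1-s)(m-1)$ and $s\in(0,1]$ is an explicit function of the solution. No assumption on conditioning, residual or noise level is needed. The largest possible mean square is $\sigma^2(k+(1-s)(m-k))$, up to $\sigma^2$ and a relative error that vanishes as $m\to\infty$, and we find the mean square for each individual problem to within an absolute constant factor. A similar chi-squared bound holds for noisy constraints. For least squares over a sphere we also reverse the question: a boundary solution of the noisy $m\times n$ problem has, with high probability, backward error $O(\sigma(mn)^{1/4})$ for the noise-free problem, and this order is attained.

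*AMS subject classification:* 65F20, 62F25.

*Key words:* Constrained least squares, backward error, Gaussian noise, errors in variables, stochastic domination.

## 1 Introduction.

A backward error is meant to be compared with the uncertainty in the data: a vector is accepted if it solves a problem that cannot be told apart from the given one [18]. When the uncertainty is random, this raises a question. *How large is the backward error of the true solution, measured against the noisy data?* A tolerance below this level rejects the right answer, while one far above it weakens the test needlessly.

Much is known about evaluating backward errors for given data. For the unconstrained least squares (LS) problem there is the formula of Waldén, Karlson and Sun [20], together with accurate estimates and variational characterizations [10, 11, 13]. Cox and Higham [4] treat the problems

$$\text{LSE}:\ \min_{Bx=d}\|b-Ax\|_2,\qquad\qquad \text{LSS}:\ \min_{\|x\|_2\le\alpha}\|b-Ax\|_2,$$

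where $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$. They evaluate the LSE backward error $\rho$ for fixed constraints, bound the backward error $\beta$ in which all the data vary, and give a lower bound $\psi$ for the LSS backward error. Later work includes [6, 16]. We know of no study of the distribution of these quantities under noise of finite size.

Suppose that the entries of $[A\ \ \theta b]$ receive independent $N(0,\sigma^2)$ errors and that the constraints are exact. Let $y\ne0$ solve the noise-free LSE problem, and let $P$ be the orthogonal projector onto the null space of $B$, of rank $k$ with $1\le k<m$. Removing the noise is a feasible perturbation, of mean square size $m(n+1)\sigma^2$. A first order analysis in the manner of Stewart [19] predicts $k\sigma^2$ instead. The correct tolerance lies between the two and is governed by

$$s=\left(1-\frac{\theta^2\|Py\|_2^2}{1+\theta^2\|y\|_2^2}\right)^{1/2}.\tag{1.1}$$

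We prove that $\rho^2/\sigma^2$ is dominated by a chi-squared variable with $k+(1-s)(m-1)$ degrees of freedom, and that

$$\nu_*-1\le\sup\mathbb E\,\rho^2/\sigma^2\le(1+\epsilon_m)\nu_*,\qquad \nu_*=k+(1-s)(m-k).\tag{1.2}$$

Here the supremum is over the noise-free data with solution $y$, and $\epsilon_m\to0$ depends on $m$ alone. Thus, in the worst case, each of the $m-k$ surplus equations contributes a fraction $1-s$ of a degree of freedom.

The closest earlier results are in statistics and geometry, since $\rho^2/\sigma^2$ is a likelihood ratio statistic. The usual chi-squared limit fails at singular points of a model [7], and the finite sample bounds of Andrews and Mikusheva [1] depend on a maximal curvature, which is infinite for the cones arising here. Klartag [14] proves a chi-squared bound for the distance to a complex analytic set. Kleibergen and Zhan [15] prove one for a score statistic whose limit, for isotropic noise, is the squared Karlson–Waldén estimate in our case $s=1$. That estimate never exceeds the backward error, so Theorem 4.1 implies their bound in this setting. Our main concern is $s<1$, where the noise biases the normal equations and the classical count of degrees of freedom can be wrong by an arbitrary factor.

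Section 2 expresses the backward errors as distances and recalls two known results. In Section 3 we bound the Laplacian of the squared distance. Section 4 derives the chi-squared bound, which also covers $\beta$ when $p<n<m+p$, and proves (1.2). Section 5 treats individual problems, and Section 6 treats the LSS problem, including the reverse question.

## 2 Backward errors as distances.

Unmarked norms are 2-norms. We write $U\le_{\rm st}V$ if $\Pr(U>t)\le\Pr(V>t)$ for all $t$. The variable $\chi^2_\nu$ is chi-squared with $\nu$ degrees of freedom, where $\nu$ need not be an integer.

Fix $0\ne y\in\mathbb R^n$, weights $0<\theta,\theta'<\infty$, and an orthogonal projector $P$ on $\mathbb R^n$ of rank $k$. Let $\ell$ be the number of constraints subject to perturbation, so that $\ell=0$ or $\ell=p$. We assume that

$$0\le \ell<k<m+\ell.\tag{2.1}$$

The variable data are $X=(X_A,X_B)$, where $X_A=[A\ \ \theta b]$ and $X_B=[B\ \ \theta'd]$, with the Frobenius inner product. Define

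$$\mathcal V=\{X: By=d,\ \ P(A^T(b-Ay)-B^T\xi)=0\text{ for some }\xi\},\qquad D(X)=\operatorname{dist}(X,\mathcal V)^2.$$

When $\ell=0$, everything that refers to $X_B$ is omitted, here and below. By the normal equations, $D^{1/2}$ covers four quantities of [4].

| Quantity | Problem | $\ell$ | $P$ |
|---|---|---|---|
| $\eta(y)=\psi_0(y)$ | LS | $0$ | $I$ |
| $\rho(y)$ | LSE, exact constraints satisfied by $y$ | $0$ | $I-B^+B$ |
| $\beta(y)$, as an infimum | LSE, all data perturbed | $p$ | $I$ |
| $\psi(y)$ | LSS, multiplier of either sign | $0$ | $I-yy^+$ |

The noise model is

$$X=X_0+\sigma G,\qquad X_0\in\mathcal V,\tag{2.2}$$

where $G=(G_A,G_B)$ has independent $N(0,1)$ entries. By choosing $\theta$ and $\theta'$ and rescaling the constraints, we can accommodate a different positive noise level in each of $A$, $b$, $B$ and $d$. Since $\mathcal V$ is a cone, we may normalize $\sigma$ as we please in proofs.

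Let $z$ and $z'$ be the unit vectors in the directions $[-y^T\ \ 1/\theta]^T$ and $[-y^T\ \ 1/\theta']^T$. Let $Q\in\mathbb R^{(n+1)\times k}$ be an orthonormal basis for $\operatorname{range}(P)$ with a zero row appended, and put

$$q=Q^Tz,\qquad Q'=(I-z'z'^T)Q,\qquad \hat A=X_AQ,\qquad \hat B=X_BQ',\qquad \hat r=X_Az.$$

Then $\hat r$ is a positive multiple of $b-Ay$, and (1.1) reads $s^2=1-\|q\|^2$. Neither $z$ nor $z'$ lies in $\operatorname{range}(Q)$. Hence $s>0$, $Q'$ has rank $k$, and the linear map $X\mapsto(\hat A,\hat B,\hat r)$ is onto.

For the rest of this section let $\ell=0$ and $h=\hat A^T\hat r$.

**THEOREM 2.1.** (Waldén, Karlson and Sun [20]; Cox and Higham [4]) *For $m>k$,*

$$D=\|\hat r\|^2+\lambda_{\min}(\hat A\hat A^T-\hat r\hat r^T)\le\|\hat r\|^2.\tag{2.3}$$

**THEOREM 2.2.** (Gratton, Jiránek and Titley-Peloquin [10]; see also [11, Section 2.1]) *If $\hat r\neq0$ and $\widehat M=\hat A^T\hat A+\|\hat r\|^2I$, then $h^T\widehat M^{-1}h\le D\le2h^T\widehat M^{-1}h$.*

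We need two standard consequences of (2.3). For $t>0$,

$$\hat r^T(\hat A\hat A^T+tI)^{-1}\hat r\ge1\quad\Longrightarrow\quad D\le\|\hat r\|^2-t.\tag{2.4}$$

If $t=\|\hat r\|^2-D$ is positive then the quadratic form in (2.4) equals 1, which rearranges to

$$D=h^T(\hat A^T\hat A+tI)^{-1}h.\tag{2.5}$$

Under (2.2) we have $\hat A=\hat A_0+\sigma\hat G$ and $\hat r=\hat r_0+\sigma g$, where $\hat A_0^T\hat r_0=0$ and $g=\hat Gq+sg'$, with $\hat G$ and $g'$ independent and standard normal. Therefore

$$h=\sigma h_1+\sigma^2\hat G^Tg,\qquad h_1=\hat A_0^Tg+\hat G^T\hat r_0\sim N\big(0,\ \hat A_0^T\hat A_0+\|\hat r_0\|^2I\big).\tag{2.6}$$

If $X_0$ is fixed with $\hat r_0\ne0$, then (2.5) and (2.6) show that $D/\sigma^2\to\chi^2_k$ in distribution as $\sigma\to0$.

## 3 The Laplacian of the squared backward error.

We first write the closure of $\mathcal V$ as a union of subspaces, extending the parametrizations in [20] and [4, Lemma 3.1]. For unit vectors $v\in\mathbb R^m$ and $w\in\mathbb R^\ell$ and an angle $\varphi$, with $\varphi=0$ if $\ell=0$, put

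$$u=\begin{bmatrix}u_A\\u_B\end{bmatrix}=\begin{bmatrix}X_A^Tv\\X_B^Tw\end{bmatrix},\qquad W=\begin{bmatrix}\cos\varphi\,Q\\ \sin\varphi\,Q'\end{bmatrix},\qquad \tilde z=\begin{bmatrix}z\\0\end{bmatrix},$$

and let $S=WW^+$ and $J=S-\tilde z\tilde z^T$.

**LEMMA 3.1.** *$D(X)$ is the minimum over $v$, $w$ and $\varphi$ of*

$$f(X;v,w,\varphi)=\|X_Az\|^2+\|X_Bz'\|^2+u^TJu.\tag{3.1}$$

*For fixed $v$, $w$ and $\varphi$, this is the squared distance to a subspace of codimension $\ell+m-1+k$.*

PROOF. Let $\mathcal L$ be the subspace defined by

$$X_Bz'=0,\qquad (I-vv^T)X_Az=0,\qquad W^Tu=\cos\varphi\,\hat A^Tv+\sin\varphi\,\hat B^Tw=0.$$

Its orthogonal complement is the sum of three mutually orthogonal spaces: the pairs $(0,cz'^T)$, the pairs $(cz^T,0)$ with $c\perp v$, and the pairs $(va_A^T,wa_B^T)$ with $a\in\operatorname{range}(W)$. This gives the codimension and shows that $f=\operatorname{dist}(X,\mathcal L)^2$.

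Now $X\in\mathcal V$ if and only if $X_Bz'=0$ and $\hat A^T\hat r=\hat B^T\xi$ for some $\xi$. Such an $X$ lies in one of the subspaces. Indeed, if $\hat r\ne0$ we take $(\cos\varphi\,v,\sin\varphi\,w)$ parallel to $(\hat r,-\xi)$. If $\hat r=0$ we take any solution of $W^Tu=0$, which exists because $m+\ell>k$. Conversely, $\mathcal L\subset\mathcal V$ when $\cos\varphi\ne0$. The subspaces depend continuously on parameters in a compact set, so their union is the closure of $\mathcal V$. □

The squared distance $D$ to any nonempty set has the property that $D(X)-\|X\|_F^2$ is concave. Hence $D$ has a second order expansion almost everywhere, and its distributional Laplacian is at most its pointwise Laplacian $\Delta D$ [8, Sections 6.3 and 6.4]. Also $\|\nabla D\|_F^2=4D$ almost everywhere. Define

$$\nu=\begin{cases}k+(1-s)(m-1),&\ell=0,\\ k+1+(1-s)(m-1),&\ell>0.\end{cases}\tag{3.2}$$

The next lemma is the main step. It does not require us to find the minimizer of (3.1).

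**LEMMA 3.2.** *$\Delta D\le2\nu$ almost everywhere.*

PROOF. Fix $X$ and a minimizer $(v,w,\varphi)$ of (3.1). Write $a=Su$, $\zeta=z^Tu_A=v^T\hat r$ and $j=Ju$, so that $j_A=a_A-\zeta z$ and $j_B=a_B$.

*Step 1: two identities.* The second block of the difference between $X$ and its projection onto $\mathcal L$ is $N_B=X_Bz'z'^T+wa_B^T$. The closure of $\mathcal V$ is invariant under positive scaling of the second block alone, so minimality gives $\langle N_B,X_B-N_B\rangle=0$. Using $a_B\perp z'$ and then $u^Ta=\|a\|^2$, we obtain

$$u_B^Ta_B=\|a_B\|^2,\qquad u_A^Ta_A=\|a_A\|^2.\tag{3.3}$$

*Step 2: a second order expansion.* Let $e=(e_A,e_B)$ with $e_A\perp v$ and $e_B\perp w$. Let $F(Y,e)$ be the value of $f$ when $X$ is replaced by $X+Y$, the vectors $v$ and $w$ are replaced by the normalizations of $v+e_A$ and $w+e_B$, and $\varphi$ is unchanged. By minimality, the Taylor expansion of $F$ has no term linear in $e$. Its quadratic terms are

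$$f(Y;v,w,\varphi)+2\langle Te,Y\rangle+H(e),\tag{3.4}$$

where, with $\dot u=(X_A^Te_A,X_B^Te_B)$ and using (3.3),

$$\begin{aligned}Te&=\big(e_Aj_A^T+v(J\dot u)_A^T,\ \ e_Bj_B^T+w(J\dot u)_B^T\big),\\ H(e)&=\dot u^TJ\dot u+\|e_A\|^2(\zeta^2-\|a_A\|^2)-\|e_B\|^2\|a_B\|^2.\end{aligned}$$

Note that

$$\|Te\|_F^2=\|J\dot u\|^2+\|e_A\|^2\|j_A\|^2+\|e_B\|^2\|j_B\|^2.\tag{3.5}$$

*Step 3: comparison of $H$ with $T$.* If $c_0$ is a unit vector and $|c_0^Tc|\le\sqrt{1-s^2}\,\|c\|$, then for every real $t$,

$$\|c-tc_0\|^2\ge\|c\|^2+t^2-2\sqrt{1-s^2}\,|t|\,\|c\|\ge s\,\big|\|c\|^2-t^2\big|.$$

The last step is the Cauchy–Schwarz inequality, because $(\|c\|^2-t^2)^2+(2t\|c\|)^2=(\|c\|^2+t^2)^2$. This applies to $j_A=a_A-\zeta z$ and to $J\dot u=S\dot u-(\tilde z^T\dot u)\tilde z$, since the first block of any vector in $\operatorname{range}(W)$ lies in $\operatorname{range}(Q)$. Moreover, if $e_A=0$ then $\tilde z^T\dot u=0$, and so $\dot u^TJ\dot u=\|J\dot u\|^2$. Thus

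$$sH(e)\le\|Te\|_F^2\ \text{ for all }e,\qquad H(e)\le\|Te\|_F^2\ \text{ if }e_A=0.\tag{3.6}$$

*Step 4: $T$ is injective for almost every $X$.* By (3.5), and since $z\notin\operatorname{range}(Q)$, it suffices to show that $\zeta\ne0$ and, when $\ell>0$, that $a_B\neq0$.

As $m+\ell>k$, the matrix $\left[\begin{smallmatrix}\hat A&\hat r\\ \hat B&0\end{smallmatrix}\right]$ has full column rank almost everywhere. Some parameters then give $W^Tu=0$ and $v^T\hat r\ne0$, and hence $u^TJu<0$. At the minimizer we therefore have $\|a\|^2-\zeta^2<0$, so $\zeta\ne0$.

Suppose that $\ell>0$ and $a_B=0$. Since $Q'$ has full column rank, either $a=0$ or $\sin\varphi=0$. If $a=0$, stationarity in $v$ forces $v$ to be parallel to $\hat r$. Then $W^Tu=0$ makes the $\ell+1\le k$ columns of $[\hat A^T\hat r\ \ \hat B^T]$ dependent, which happens only on a null set.

If $a\ne0$ and $\sin\varphi=0$, then $v$ is an eigenvector for the single negative eigenvalue of $\hat A\hat A^T-\hat r\hat r^T$. It is determined up to sign by $X_A$, and $\hat A^Tv\ne0$. Every $w$ is now optimal, so $\partial f/\partial\varphi=2w^T\hat B\hat A^Tv$ vanishes for every $w$. For each $X_A$, the condition $\hat B\hat A^Tv=0$ confines $X_B$ to a null set.

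*Step 5: an upper barrier.* Suppose that $T$ is injective. Choose a basis $\{e^{(i)}\}$ for which the $Te^{(i)}$ are orthonormal, starting with a basis of the subspace $e_A=0$. Put $\gamma_i=1$ for these first $\max\{\ell-1,0\}$ vectors and $\gamma_i=s$ for the other $m-1$. By (3.6), $\gamma_iH(e^{(i)})\le1$. Define

$$e(Y)=-\sum_i\gamma_i\langle Te^{(i)},Y\rangle e^{(i)}.$$

Then $D(X+Y)\le F(Y,e(Y))$, with equality at $Y=0$. Wherever $D$ has a second order expansion, taking the trace of the quadratic form (3.4) gives

$$\tfrac12\Delta D\le\ell+m-1+k-2\sum_i\gamma_i+\sum_i\gamma_i^2H(e^{(i)})\le\ell+m-1+k-\sum_i\gamma_i=\nu.\quad\square$$

To pass from the Laplacian to the distribution we use the familiar device of comparison with a squared Bessel process [17, Chapter XI]. We include a proof because $D$ is not smooth.

**LEMMA 3.3.** *Let $D$ be the squared distance to a nonempty subset of a Euclidean space, and suppose that $\Delta D\le2\nu$ almost everywhere, where $\nu\ge1$. If $D(X_0)=0$ and $G$ is standard normal, then $D(X_0+G)\le_{\rm st}\chi^2_\nu$.*

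PROOF. Let $\Phi$ be bounded, continuous and nondecreasing. With $Z\sim N(0,1)$ independent of $\chi^2_{\nu-1}$, put

$$U(t,x)=\mathbb E\,\Phi\big((\sqrt x+\sqrt t\,Z)^2+t\chi^2_{\nu-1}\big),\qquad t,x\ge0.$$

This function is continuous. For $t>0$ it is the Poisson mixture

$$U(t,x)=\sum_{i\ge0}e^{-x/2t}\frac{(x/2t)^i}{i!}\,c_i(t),\qquad c_i(t)=\mathbb E\,\Phi(t\chi^2_{\nu+2i}).$$

We have $c_{i+1}\ge c_i$ and $c_i'=(\nu+2i)(c_{i+1}-c_i)/(2t)$. Termwise differentiation shows that $U_x\ge0$, that $tU_x$ and $t^2U_{xx}$ are bounded, and that $U_t=2xU_{xx}+\nu U_x$.

Let $K_t$ be the density of $X_0+\sqrt t\,G$, and put $I(t)=\mathbb E\,U(1-t,D(X_0+\sqrt t\,G))$. For $0<t<1$, the heat equation and an integration by parts give

$$\begin{aligned}I'(t)&=-\int U_tK_t-\tfrac12\int U_x\langle\nabla D,\nabla K_t\rangle\\&=\int(2DU_{xx}-U_t)K_t-\tfrac12\int\langle\nabla D,\nabla(U_xK_t)\rangle\\&\le\int(2DU_{xx}-U_t+\nu U_x)K_t=0.\end{aligned}$$

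The inequality is the distributional bound $\Delta D\le2\nu$ tested against $U_xK_t$. This test function is admissible because it is nonnegative and locally Lipschitz, and it decays rapidly together with its gradient. Since $I$ is continuous on $[0,1]$, we conclude that $\mathbb E\,\Phi(D(X_0+G))=I(1)\le I(0)=\mathbb E\,\Phi(\chi^2_\nu)$. □

## 4 The LSE problem.

The results of this section include the LS problem as the case $\ell=0$, $P=I$.

**THEOREM 4.1.** *Assume (2.1). For every $X_0\in\mathcal V$ and $\sigma>0$,*

$$D(X_0+\sigma G)\le_{\rm st}\sigma^2\chi^2_\nu,$$

*with $\nu$ given by (3.2). In particular, if all the data of an LSE problem with $1\le p<n<m+p$ are noisy, then*

$$\beta(y)^2\le_{\rm st}\sigma^2\chi^2_{n+1+(1-s_0)(m-1)},\qquad s_0=(1+\theta^2\|y\|^2)^{-1/2}.$$

PROOF. Combine Lemmas 3.2 and 3.3. □

The number $\nu$ can be computed without knowing $X_0$. If we accept a candidate $y$ whenever $D/\sigma^2$ is at most the $1-\epsilon$ quantile of $\chi^2_\nu$, then the true solution is accepted with probability at least $1-\epsilon$, however ill conditioned the problem is.

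To see how much this tolerance could be reduced, define

$$\mathcal M=\sup_{X_0\in\mathcal V}\mathbb E\,D(X_0+\sigma G)/\sigma^2,\qquad \nu_*=k+(1-s)(m+\ell-k).$$

The supremum does not depend on $\sigma$.

**THEOREM 4.2.** *Under (2.1), $\nu_*-s\le\mathcal M\le\nu\le2\nu_*$.*

PROOF. The upper bounds follow from Theorem 4.1 and $\nu-\nu_*\le k\le\nu_*$.

For the lower bound take $\sigma=1$. Choose the columns $c_1,\dots,c_k$ of $Q$ so that $c_2,\dots,c_k$ are orthogonal to $[y^T\ 0]^T$, and hence to $z$ and $z'$. Then $(c_1^Tz)^2=1-s^2$, so the nonzero eigenvalues of $c_1c_1^T-zz^T$ are $\pm s$. Let $c_-$ be a unit eigenvector for $-s$.

Put $i_0=k-\ell-1$. Define $X_0$ by placing $\tau c_2^T,\dots,\tau c_k^T$ in the first $i_0$ rows of the first block and the $\ell$ rows of the second, with the other rows zero. Both residuals vanish, so $X_0\in\mathcal V$.

Fix $G$ and let $\tau\to\infty$. At a minimizer of (3.1) for $X_0+G$ we have $\|W^Tu\|\le\|Su\|\le\|G\|_F$. The contribution of $G$ to $W^Tu$ is bounded. The contribution of $X_0$ has first component zero and squared norm

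$$\tau^2\Big(\cos^2\varphi\sum_{i\le i_0}v_i^2+\sin^2\varphi\Big).$$

Hence $\sin\varphi\to0$ and $v_i\to0$ for $i\le i_0$. Keeping only the first component of $W^Tu$ gives

$$u^TJu\ge(v^TG_Ac_1)^2-(v^TG_Az)^2+o(1)\ge-s(v^TG_Ac_-)^2+o(1).$$

It follows that

$$\liminf_{\tau\to\infty}D\ge\|G_Az\|^2+\|G_Bz'\|^2-s\sum_{i>i_0}(G_Ac_-)_i^2.$$

By Fatou's lemma, $\mathcal M\ge m+\ell-s(m-i_0)=\nu_*-s$. □

The rank deficiency of this example is inessential. Putting a small multiple of $c_1^T(I-zz^T)$ in row $i_0+1$ makes $y$ the unique solution and changes $D^{1/2}$ arbitrarily little.

As an illustration, take an LS problem with $m=10^4$, $n=10$ and $\theta\|y\|=0.1$. Theorem 4.2 gives $58.5<\mathcal M<59.7$. First order theory predicts $10$, while the size of the noise gives only $\mathcal M\le110000$.

When $k$ is comparable with $m$, the ratio $\nu/\nu_*$ can approach 2. For exact constraints we now show that the lower bound is the asymptotically correct one.

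**THEOREM 4.3.** *There is a sequence $\epsilon_m\to0$ such that $\mathcal M\le(1+\epsilon_m)\nu_*$ whenever $\ell=0$ and $1\le k<m$, for all $n$, $P$, $y$ and $\theta$.*

PROOF. Since $\nu_*\ge(1-s)m$, we have $\mathcal M\le\nu\le(1+k/m)\nu_*$. It is therefore enough to prove that $\mathcal M\le\nu_*+m\epsilon_m^2$ for some $\epsilon_m\to0$, for then

$$\mathcal M/\nu_*-1\le\min\{k/m,\ m\epsilon_m^2/k\}\le\epsilon_m.$$

Take any sequence of problems with $m\to\infty$, normalized so that $\sigma^2=1/m$. We drop the hats and write $N=\sigma\hat G$, so that $A=A_0+N$ and $r=r_0+Nq+s\sigma g'$. Passing to a subsequence, we may assume that $k/m\to\kappa$, that $\|r_0\|^2\to\varrho\in[0,\infty]$, and that $s$ converges. In limiting formulae, $s$ denotes its limit. Theorem 4.1 makes $D$ uniformly integrable, so it suffices to show that

$$D\le1-s(1-\kappa)+o(1)\quad\text{in probability}.\tag{4.1}$$

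Suppose first that $\varrho=\infty$, and let $M_0=A_0^TA_0+\|r_0\|^2I$. The quantities $D$, $\|N\|$ and $\|\sigma g\|$ are bounded in probability. Hence $t=\|r\|^2-D=(1+o(1))\|r_0\|^2$ and $A^TA+tI\succeq(1-o(1))M_0$. By (2.6), $\|M_0^{-1/2}h\|^2\to\kappa$. Now (2.5) gives $D\le\kappa+o(1)$, which implies (4.1).

Suppose next that $\varrho<\infty$, so that $\|r\|^2\to\varrho+1$. By (2.3) and (2.4), it is enough to show that, for each fixed $t$ with

$$0<t<\varrho+s(1-\kappa),\tag{4.2}$$

we have $r^TRr>1$ with probability tending to one, where $R=(AA^T+tI)^{-1}$.

Let $\tilde R=(A^TA+tI)^{-1}$ and $C=RA=A\tilde R$. The 2-norms of $R$, $\tilde R$ and $C$ are bounded in terms of $t$ alone, and

$$\begin{aligned}dR&=-R\,dA\,C^T-C\,dA^TR,\\ d\tilde R&=-\tilde R\,dA^TC-C^TdA\,\tilde R,\\ dC&=tR\,dA\,\tilde R-C\,dA^TC.\end{aligned}$$

Write $q=\sqrt{1-s^2}\,c$ with $\|c\|=1$, and put

$$a=Nc,\qquad \mu=\operatorname{trace}(R)/m,\qquad \tilde\mu=\operatorname{trace}(\tilde R)/m,\qquad \omega=t\,c^T\tilde Rc.$$

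Consider the scalars $\mu$, $\tilde\mu$, $\omega$, $r_0^TRr_0$, $r_0^TCc$, $a^TRr_0$, $a^TCc$ and $a^TRa$. Each of them, and the Frobenius norm of its gradient in $N$, is $O(1+\|a\|^2)$ uniformly in $A_0$. By the Gaussian Poincaré inequality their variances are $O(1/m)$. Every subsequence thus has a further subsequence along which they all converge in $L^2$ to constants. We denote the limits by the same symbols.

Apply Gaussian integration by parts, $\mathbb E\,N_{ij}F=m^{-1}\mathbb E\,\partial F/\partial N_{ij}$, and use $A^Tr_0=N^Tr_0$. In each application one term of the differential produces a trace and the other contributes $O(1/m)$. In the limit we obtain

$$\begin{aligned}
\varrho-t\,r_0^TRr_0&=r_0^TCN^Tr_0=t\tilde\mu\,r_0^TRr_0,\\
r_0^TCc&=r_0^TN\tilde Rc=-\tilde\mu\,r_0^TCc,\\
a^TRr_0&=-\mu\,r_0^TCc,\\
a^TCc&=\mu\omega,\\
a^TRa&=\mu-\mu\,a^TCc.
\end{aligned}$$

Thus $r_0^TRr_0=\varrho/(t(1+\tilde\mu))$, $a^TRr_0=0$ and $a^TRa=\mu(1-\mu\omega)$.

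Since $c^TA^TRAc=1-\omega$, the Cauchy–Schwarz inequality gives $(\mu\omega)^2\le\mu(1-\mu\omega)(1-\omega)$. Hence $\mu=0$ or $\omega\le1/(1+\mu)$, and in both cases $a^TRa\ge\mu/(1+\mu)$. The independent term $s\sigma g'$ adds $s^2\mu$ to $r^TRr$. So $r^TRr$ converges in probability to a constant

$$\Lambda\ge\frac{\varrho}{t(1+\tilde\mu)}+\frac{\mu+s^2\mu^2}{1+\mu}.$$

Comparing the spectra of $AA^T$ and $A^TA$ gives $t\tilde\mu=t\mu-(1-\kappa)$, and in particular $t\mu\ge1-\kappa$. If $\Lambda\le1$, then $s\mu\le1$ and

$$t-\varrho\ge ts^2\mu^2+(1-\kappa)\frac{1-s^2\mu^2}{1+\mu}\ge(1-\kappa)\frac{1+s^2\mu}{1+\mu}\ge s(1-\kappa),$$

where the last step uses $(1-s)(1-s\mu)\ge0$. This contradicts (4.2), so $\Lambda>1$. □

## 5 Dependence on the data.

We next identify the problems on which the surplus equations matter. From (2.6), $\mathbb Eh=m\sigma^2q$, which is the attenuation bias of errors-in-variables regression [9]. For exact constraints this bias accounts, up to a constant factor, for the whole departure from first order theory.

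**THEOREM 5.1.** *Let $\ell=0$, $1\le k<m$ and $X_0\in\mathcal V$, and put*

$$M=\hat A_0^T\hat A_0+(\|\hat r_0\|^2+m\sigma^2)I,\qquad \Theta=k\sigma^2+m(m+1)\sigma^4\,q^TM^{-1}q.$$

*Then $C_1\Theta\le\mathbb E\,D(X_0+\sigma G)\le C_2\Theta$, where $C_1$ and $C_2$ are positive absolute constants.*

PROOF. Take $\sigma=1$ and let $Z=h^TM^{-1}h$. The two terms of $h$ in (2.6) are uncorrelated, and the second has second moment matrix $mI+m(m+1)qq^T$. Hence $\mathbb EZ=\Theta$.

A polynomial of degree two in Gaussian variables has $L^4$ norm at most three times its $L^2$ norm [12, Chapter 5]. Applying this to the components of $M^{-1/2}h$ gives $\mathbb EZ^2\le81\Theta^2$. Hölder's inequality then gives $(\mathbb EZ^{1/2})^2\ge\Theta/81$.

For the lower bound, note that $\widehat M\preceq L_1M$ with $L_1=2+2(\|\hat G\|^2+\|g\|^2)/m$, and that $\mathbb EL_1=O(1)$. Theorem 2.2 gives $Z\le L_1D$, so

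$$\Theta/81\le(\mathbb EZ^{1/2})^2\le\mathbb EL_1\,\mathbb ED.$$

For the upper bound, let $\Pi$ be the orthogonal projector onto a subspace of dimension $k+1$ containing $\hat r_0$ and the columns of $\hat A_0$. Put $\gamma=1+\|\Pi\hat G\|^2+2\|\Pi g\|^2$, so that $\mathbb E\gamma=O(k)$. The inequality $\|a+c\|^2\ge\frac12\|a\|^2-\|c\|^2$ yields

$$\hat A^T\hat A\succeq\tfrac12\hat A_0^T\hat A_0-\|\Pi\hat G\|^2I,\qquad \|\hat r\|^2\ge\tfrac12\|\hat r_0\|^2+\|g\|^2-2\|\Pi g\|^2.$$

Hence $\widehat M+\gamma I\succeq M/L_2$, where $L_2=2+m/(1+\|g\|^2)$. We have $\mathbb EL_2^2=O(1)$, because $\mathbb E\|g\|^{-4}=1/((m-2)(m-4))$ for $m>4$.

If $\|\hat r\|^2\le\gamma$ then $D\le\gamma$ by (2.3). Otherwise $2\widehat M\succeq\widehat M+\gamma I$, and Theorem 2.2 gives $D\le4L_2Z$. Therefore

$$\mathbb ED\le\mathbb E\gamma+4(\mathbb EL_2^2\;\mathbb EZ^2)^{1/2}=O(\Theta).\quad\square$$

In particular, the first order prediction has the right order of magnitude whenever $\sigma_{\min}(\hat A_0)^2+\|\hat r_0\|^2\ge m^2\sigma^2/k$.

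## 6 The LSS problem.

Following [4], let $\psi_+(y)$ be the distance from $X=[A\ \ \theta b]$ to the closed cone

$$\mathcal V_+=\{X:A^T(b-Ay)=\xi y\text{ for some }\xi\ge0\}.$$

If $y$ solves an LSS problem then its data lie in $\mathcal V_+$. The converse holds when $\|y\|=\alpha$, and in that case $\psi_+(y)$ is the LSS backward error. We always have $\psi\le\psi_+\le\psi_0$. Cox and Higham introduced $\psi$ as a computable substitute for $\psi_+$, but under noise the two behave quite differently.

**THEOREM 6.1.** *Let $m>n\ge2$ and $X_0\in\mathcal V_+$. For the data $X_0+\sigma G$,*

$$\psi(y)^2\le_{\rm st}\sigma^2\chi^2_{n-1},\qquad \psi_+(y)^2\le_{\rm st}\sigma^2\chi^2_{n+(1-s_0)(m-1)},$$

*where $s_0=(1+\theta^2\|y\|^2)^{-1/2}$. For fixed $n$, $y$ and $\theta$,*

$$\lim_{m\to\infty}\ \sup_{X_0\in\mathcal V_+}\frac{\mathbb E\,\psi_+(y)^2}{m\sigma^2}=1-s_0.$$

PROOF. For $P=I-yy^+$ we have $k=n-1$ and $s=1$, so the first bound is a case of Theorem 4.1.

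We claim that at every $X$, $\psi_+$ equals $\psi$ or $\psi_0$ (compare [16]). Let $\bar X$ be a nearest point of $\mathcal V_+$, with multiplier $\xi$. If $\xi=0$ then $\psi_+=\psi_0$. If $\xi>0$ then, near $\bar X$, the set $\mathcal V_+$ coincides with the set $\mathcal V$ that defines $\psi$. Hence $\bar X$ is the projection of $X$ onto one of the subspaces of Lemma 3.1, and the corresponding $v$ is a local minimizer of (3.1). A local minimizer of a Rayleigh quotient is global, so $\psi_+=\psi$.

At a density point of the set on which two functions agree, their second order expansions agree whenever both exist. Lemma 3.2, applied to $\psi^2$ and to $\psi_0^2$, therefore gives $\frac12\Delta\psi_+^2\le n+(1-s_0)(m-1)$ almost everywhere. Lemma 3.3 yields the second bound, and with it the upper estimate for the limit.

For the lower estimate take $X_0=0$ and $\sigma=1$. By the law of large numbers, $y^TA^T(b-Ay)/m\to-\|y\|^2$. When this quantity is negative, any segment from $X$ to $\mathcal V_+$ crosses the set $\mathcal V$ defined by $P=yy^+$. For that set $s=s_0$, and (2.3) gives

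$$\psi_+^2\ge\|Gz\|^2-s_0\|Gc_-\|^2,$$

with $c_-$ as in the proof of Theorem 4.2. Divide by $m$ and apply Fatou's lemma. □

Thus $\psi$ can be tested against a tolerance independent of $m$, and $\psi_+$ cannot. The bound for $\psi$ is best possible, by the small noise limit noted at the end of Section 2.

Finally we reverse the question. We solve the noisy problem and ask how nearly its solution solves the noise-free one. The vector $y$ now depends on the noise, and the answer has a different order of magnitude.

**THEOREM 6.2.** *Let $m\ge n\ge2$ and $X_0\in\mathbb R^{m\times(n+1)}$, and let $\tau=\sqrt{n+1}+t$ with $t\ge0$. With probability at least $1-3e^{-t^2/2}$ the following holds simultaneously for all $\alpha>0$. If $y\ne0$ solves the LSS problem with data $X_0+\sigma G$, then for the data $X_0$,*

$$\psi_+(y)^2\le\sigma^2\big(8\tau\sqrt m+10\tau^2\big).$$

*Conversely, for $\theta=1$ and all $m\ge n\ge2$ there are $X_0$ and $\alpha$ such that*

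$$\mathbb E\big[\psi_+(y)^2\,\mathbf 1_{\{\|y\|=\alpha\}}\big]\ge\sigma^2\sqrt{mn}/40.$$

PROOF. Take $\sigma=1$ and $X=X_0+G$. We first construct $E$ and $\lambda\ge0$ such that, with the stated probability,

$$(X_0+E)^T(X_0+E)=X^TX-\lambda I,\qquad \|E\|^2\le4\tau\sqrt m+5\tau^2.\tag{6.1}$$

A standard normal $i\times(n+1)$ matrix has norm at most $\sqrt i+\tau$ and, if $i\ge n+1$, smallest singular value at least $\sqrt i-\tau$. Each bound fails with probability at most $e^{-t^2/2}$ [5, Theorem II.13]. If $m<2(n+1)$, we may therefore take $E=G$ and $\lambda=0$.

Otherwise, rotate the rows so that only the first $n+1$ rows of $X_0$ are nonzero, and partition $G$ conformally into $G_1$ and $G_2$. Put

$$\lambda=\sigma_{\min}(G_2)^2,\qquad R=(G_2^TG_2-\lambda I)^{1/2},\qquad E=[G_1^T\ \ R\ \ 0]^T.$$

The identity in (6.1) holds by construction. With $i=m-n-1$ we have $\|G_1\|\le2\tau$ and

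$$\|R\|^2\le(\sqrt i+\tau)^2-\max\{\sqrt i-\tau,0\}^2\le4\tau\sqrt m+\tau^2,$$

which gives the inequality in (6.1).

If $y$ has multiplier $\xi\ge0$ for $X$, then by (6.1) it has multiplier $\xi+\lambda$ for $X_0+E$. Let $v$ be a unit vector whose span contains $(X_0+E)z$, and put

$$E'=vv^TE+(I-vv^T)Ezz^T.$$

Since $E'z=Ez$ and $v^TE'=v^TE$, replacing $E$ by $E'$ changes neither the residual nor the normal equations. Hence $\psi_+(y)^2\le\|E'\|_F^2\le2\|E\|^2$, which proves the first assertion.

For the converse let $\kappa=(mn)^{1/4}$, $A_0=\kappa[I_n\ \ 0]^T$ and $b_0=\kappa e_1$. Almost surely $c=A^Tb\ne0$. As $\alpha\to0$, the normal equations show that the constraint becomes active and that $y/\alpha\to c/\|c\|$. By (2.3), for the data $X_0$,

$$\psi_+(y)^2\ge\psi(y)^2\longrightarrow\kappa^2\Big(1-\frac{|c_1|}{\|c\|}\Big)\ge\frac{\kappa^2}{2}\,\frac{\|c(2{:}n)\|^2}{\|c\|^2}.$$

We can write $c=\kappa\,b(1{:}n)+\|b\|g$, with $g$ standard normal and independent of $b$. Thus $\mathbb E\|c\|^2=\kappa^4+2n\kappa^2+mn\le4mn$. Translating a symmetric random vector cannot decrease its mean norm, and $\mathbb E\chi_i\ge\sqrt{2i/\pi}$. Hence $\mathbb E\|c(2{:}n)\|\ge(2/\pi)\sqrt{m(n-1)}$, and the Cauchy–Schwarz inequality gives

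$$\mathbb E\,\frac{\|c(2{:}n)\|^2}{\|c\|^2}\ge\frac{(\mathbb E\|c(2{:}n)\|)^2}{\mathbb E\|c\|^2}\ge\frac1{2\pi^2}.$$

Since $4\pi^2<40$, Fatou's lemma gives the result for all sufficiently small $\alpha$. □

The proof rests on the known principle that noise in $A$ acts as Tikhonov regularization [3], and the scale $(mn)^{1/4}$ is familiar from low rank perturbations of rectangular random matrices [2]. The LS problem has no multiplier to absorb this regularization. For example, let $\sigma=\theta=1$, $A_0=\sqrt m\,[I_n\ \ 0]^T$ and $b_0=\sqrt m\,e_1$, with $n$ fixed and $m\to\infty$. The noisy LS solution $y$ tends to $e_1/2$ in probability, and for the noise-free data (2.3) gives $\eta(y)^2/m\to1/5$. For the same $y$, Theorem 6.2 gives $\psi_+(y)^2=O(\sqrt m)$ in probability.

## 7 Conclusions.

Under Gaussian noise matched to the norm, the backward error of the true solution can be compared with a chi-squared quantile whose degrees of freedom are known in advance. For the LS problem, and for the LSE problem with exact constraints, the worst-case mean square is $\sigma^2(k+(1-s)(m-k))$ in the sense of (1.2), and Theorem 5.1 identifies the problems on which first order theory fails. For the LSS problem the multiplier can absorb the bias caused by the noise. This gives a tolerance for $\psi$ that is independent of $m$, and the order $\sigma(mn)^{1/4}$ for the reverse question.

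For noisy equality constraints we have determined the worst-case mean square only within the bounds of Theorem 4.2, and our tolerance applies to $\beta$ itself rather than to the upper bound for it in [4]. We do not know whether $\nu$ can be replaced by $\nu_*$ in Theorem 4.1.
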